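# Global Convergence of Lipschitz Regularized GANs under Finite Gradient Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study whether training a Lipschitz regularized generative adversarial net (LGAN) reaches the target distribution. The main theorem of Zhou, Liang, Yu and Zhang shows, for a smooth optimal discriminator, that its gradients point at real samples and that the target is the only equilibrium. We drop smoothness and prove that the equilibrium attracts every initial distribution under explicit mini-batch gradient steps. The result covers their whole family of objectives and every compactly supported target with a density. The density may be arbitrarily rough, and no noise is added to the samples. For the usual losses and the quadratic penalty, the Wasserstein error is $O(1/t)$ in the accumulated learning rate $t$, down to a floor that vanishes with the learning rate. This order is optimal, and its constant is independent of the dimension.

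**Keywords:** Lipschitz regularization, generative adversarial nets, global convergence, overshooting, quantitative differentiation

## 1. Introduction

Generative adversarial nets (GANs, Goodfellow et al., 2014) improve generated samples by moving them along the gradient of a discriminator. Since the Wasserstein GAN (WGAN, Arjovsky et al., 2017), it has been common to control the Lipschitz constant of that discriminator.

Zhou et al. (2019) explained this practice through the optimal discriminative function. We follow the extended account of Zhou, Liang, Yu and Zhang, cited as ZLYZ. For a broad family of losses, they show that penalizing the Lipschitz constant ties generated samples to real ones by segments of maximal slope. They deduce that there is a single Nash equilibrium.

Their theorem describes one generated distribution at a time, and does not say that repeated updates approach the equilibrium. A step of positive length carries some samples past the real samples they were aiming for, and the discriminator then changes. Even for WGANs, the descent results of Milne et al. (2021, 2022) stop applying once half of the samples overshoot.

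In this paper, we prove convergence with no restriction on overshooting. At each iteration, the discriminator is optimal and a random fraction of the samples takes a gradient step. If the target has a density, the generated distribution converges to it from every initialization, under standard decreasing learning rates. To our knowledge, no earlier work proves this, even for the WGAN loss.

Section 2 fixes the setting, and Section 3 describes the difficulty. Section 4 states the results. Section 5 compares them with earlier work, and Section 6 concludes. The proofs are in Appendix A.

## 2. Preliminaries

### 2.1 The Lipschitz Constant and the Wasserstein Distance

Let $\kappa(f)$ be the Lipschitz constant of $f:\mathbb R^n\to\mathbb R$ for the Euclidean norm. We write $B(x,r)$ for a closed ball and $B_r=B(0,r)$. The generated and target distributions are $P_g$ and $P_t$, with compact supports $S_g$ and $S_t$. We choose units so that $S_t\subset B_1$ and $S_g\subset B_2$.

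For compactly supported measures $Q,Q'$ of equal mass, Kantorovich–Rubinstein duality (Villani, 2008) gives

$$W_1(Q,Q')=\min_\pi\int\|x-y\|\,d\pi=\max_{\kappa(u)\le1}\int u\,d(Q'-Q),$$

where $\pi$ ranges over couplings of $Q$ and $Q'$.

### 2.2 The Objective of LGANs

The discriminator minimizes, over all Lipschitz functions,

$$J(f)=\mathbb E_{P_g}[\phi(f)]+\mathbb E_{P_t}[\varphi(f)]+R(\kappa(f)),\qquad R(\kappa)=\frac\rho2\kappa^\alpha,\quad \rho>0,\ \alpha>1. \tag{1}$$

As in ZLYZ, the loss metrics $\phi,\varphi$ are convex and differentiable, $\phi'>0>\varphi'$, and $\phi'+\varphi'$ has a zero. Examples are $\phi(x)=\varphi(-x)$ equal to $x$, $\log(1+e^x)$, $x+\sqrt{x^2+1}$ or $e^x$. After translating $f$ and rescaling (1) affinely, we may assume

$$\phi(0)=\varphi(0)=0,\qquad \phi'(0)=-\varphi'(0)=1.$$

We call $(\phi,\varphi,\rho,\alpha)$ the *objective*, and put $D(P_g)=-\inf J\ge0$. The generator maximizes $\mathbb E_{P_g}[f]$, which is the choice made in the experiments of ZLYZ.

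### 2.3 The Known Guarantee

Two distinct points are in a *bounding relationship* if $f(y)-f(x)=\kappa(f)\|y-x\|$. The segment between them is a *bounding line*.

Theorems 3–5 of ZLYZ assume that the minimizer of (1) is smooth. They conclude that bounding lines join generated samples to real ones whenever $P_g\ne P_t$, that the gradient follows these lines, and that the only Nash equilibrium has $P_g=P_t$.

## 3. The Overshooting Issue

Suppose a sample is at distance $\ell>0$ from its real partner and takes a step of length $s$ towards it. The new distance is $|\ell-s|$, which exceeds $\ell$ when $\ell<s/2$. Late in training, most samples may be this close while a minority remains far from where it is needed. The losses of the majority can then outweigh the gains of the minority, however small $s$ is.

The usual descent argument does not apply, because the gradient of the optimal discriminator has no modulus of continuity. Two failures have to be excluded. Overshooting samples might drift collectively in a harmful direction. Distant samples might stay on a kink of the discriminator and be sent back and forth.

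## 4. Convergence of Lipschitz Regularized GANs

### 4.1 Bounding Relationships without Smoothness

We first give a form of the known guarantee that needs neither smoothness nor densities. It follows from a standard duality argument and is close to the optimality conditions of Terjék (2021).

**Theorem 1** *The functional $J$ has a minimizer. Let $f$ be any minimizer and $\kappa=\kappa(f)$. There is a random pair $(X,Y)$ with $X\sim P_g$ and $Y\in S_t$ such that, for $a=\phi'(f(X))$:*

*(a) $f(Y)-f(X)=\kappa\|Y-X\|$ almost surely;*

*(b) $\mathbb E[a\,h(Y)]=-\int h\,\varphi'(f)\,dP_t$ for every bounded Borel function $h$;*

*(c) $\mathbb E[a\|Y-X\|]=R'(\kappa)$.*

*Moreover, $\kappa=0$ if and only if $P_g=P_t$.*

We call such a pair a *matching*. If $P_g\ne P_t$, then (a) and (c) give $\mathbb Ef(Y)>\mathbb Ef(X)$, so the generator can improve. Thus the equilibrium is unique without smoothness.

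### 4.2 The Sample Update

From now on, $P_t$ has a Lebesgue density. By (b) and Rademacher's theorem, $\nabla f(Y)$ exists almost surely. If $X\neq Y$, then (a) gives

$$\nabla f(Y)=\kappa\,\frac{Y-X}{\|Y-X\|}.$$

Indeed, the derivative along the segment is $\kappa$, and $\|\nabla f\|\le\kappa$. The same argument applies at $X$. Hence **$\nabla f(Y)=\nabla f(X)$ whenever the latter exists**. At a kink, $\nabla f(Y)$ is the ascent direction along one of the bounding lines that leave $X$.

Fix a batch fraction $\theta\in(0,1)$. Let $X_0$ have any law $P_g^0$ on $B_2$, and write $P_g^k$ for the law of $X_k$. At iteration $k$, take any minimizer $f_k$ of (1) for $P_g^k$ and any matching $(X_k,Y_k)$, and set

$$X_{k+1}=X_k+\zeta_k\,\eta_k\nabla f_k(Y_k). \tag{2}$$

Here $\zeta_k$ is Bernoulli($\theta$), independent of everything drawn before it, and indicates whether the sample is in the batch. If $f_k$ is differentiable $P_g^k$-almost everywhere, then

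$$P_g^{k+1}=(1-\theta)P_g^k+\theta\,(\mathrm{id}+\eta_k\nabla f_k)_\#P_g^k .$$

So the matching serves only to break ties at kinks.

We always assume $0<\eta_k\le1/\bar\kappa$, where $\bar\kappa=(6/\rho)^{1/(\alpha-1)}$. This keeps the samples in $B_2$.

### 4.3 Global Convergence and Its Rate

Let $t_k=\eta_0+\dots+\eta_{k-1}$ and $\gamma=\min\{\alpha-1,\ 1/(\alpha-1)\}$.

**Theorem 2** *Let $P_t$ have a density and let $\theta\in(0,1)$. The following hold for every $P_g^0$ and all choices of minimizers and matchings in (2).*

*(a) If $\eta_k\to0$, $\eta_{k+1}/\eta_k\to1$ and $t_k\to\infty$, then $W_1(P_g^k,P_t)\to0$.*

*(b) For each $\epsilon>0$ there is $\eta_*>0$, depending only on $\epsilon$, $\theta$, $P_t$ and the objective, with the following property. If $t_k\to\infty$ and*

$$\eta_k\le\eta_*,\qquad|\eta_{k+1}/\eta_k-1|\le\eta_*\qquad\text{for all }k, \tag{3}$$

*then $\limsup_kW_1(P_g^k,P_t)\le\epsilon$.*

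*(c) If $\phi'$ and $\varphi'$ are locally Lipschitz, then under (3),*

$$W_1(P_g^k,P_t)\le\max\{\epsilon,\ C(\theta t_k)^{-\gamma}\}\qquad\text{for all }k\ge1,$$

*where $C$ depends only on the objective.*

Part (a) includes $\eta_k\propto(k+1)^{-b}$ for $0<b\le1$. Parts (b) and (c) include small constant learning rates. The exponent $\gamma$ is largest at the customary value $\alpha=2$, where it equals $1$. It cannot be improved for any $\alpha\le2$.

**Proposition 3** *In the setting of Theorem 2(c), let $1<\alpha\le2$ and $T\ge1$. There is an initial distribution such that, for all sufficiently small constant learning rates, $W_1(P_g^k,P_t)\ge cT^{-\gamma}$ whenever $\theta t_k\le T$. Here $c>0$ depends only on the objective.*

### 4.4 Why Overshooting Does Not Prevent Convergence

The main step is to show that $D$ decreases over blocks of iterations. Write $D_k=D(P_g^k)$ and $\kappa_k=\kappa(f_k)$.

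**Proposition 4** *Fix $P_t$, $\theta$ and the objective. For each $\delta>0$ there is an integer $K\ge2$ such that, if $D_0\ge\delta$, $\eta_0\le K^{-2}$ and $|\eta_i/\eta_0-1|\le1/K$ for $i<K$, then*

$$D_0-D_K\ge\tfrac14\,\theta\,\kappa_0^2R'(\kappa_0)\,K\eta_0 .$$

The proof has three parts.

First, around a typical sample, the discriminator is nearly affine on a scale of many steps. Samples close to their partners inherit this from the target, since a Lipschitz function is nearly affine at most points and scales. For the other samples, the update is nearly expanding, and an entropy bound shows that random batching spreads them along their bounding lines. They then lie well inside these lines, away from kinks.

Second, the average displacement of the samples in a small region follows the slope of this affine approximation. This holds even for overshooting samples, because their direction is $\nabla f(Y)$ and Theorem 1(b) prescribes the weighted law of $Y$.

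Third, let $g_0,\dots,g_L$ be the normalized slopes seen by a sample during $L$ steps. Summed over the possible final times, its progress is proportional to

$$\sum_{l=1}^L g_l\cdot\sum_{i<l}g_i=\frac12\Big\|\sum_{i=0}^Lg_i\Big\|^2-\frac12\sum_{i=0}^L\|g_i\|^2. \tag{4}$$

The negative term is $O(L)$, however the slopes oscillate. A distant sample sees a nearly constant slope and contributes about $L^2/2$.

### 4.5 Summing Up

- For all compactly supported distributions, bounding relationships and uniqueness of the equilibrium hold without smoothness.
- If the target has a density, the equilibrium is globally attracting under (2). The initial distribution may be singular, or even collapsed to a point.
- For the usual losses and $\alpha=2$, the error has the optimal order $1/t_k$ down to any prescribed accuracy.

## 5. Related Work

Farnia and Tse (2018), Dupuis and Mao (2022) and Birrell et al. (2022) interpret Lipschitz constrained objectives as combinations of a divergence and a transport cost. Terjék (2021) treats power penalties on the Lipschitz constant and identifies optimal discriminators with scaled Kantorovich potentials. Theorem 1 adapts these ideas to (1). Our contribution is Theorem 2.

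Moving samples directly along discriminator gradients appears in Nitanda and Suzuki (2018). The closest convergence results concern the WGAN loss. Milne et al. (2021) prove geometric decay until the step exceeds the shortest transport distance. Milne et al. (2022) prove a one-step decrease when more than half of the mass does not overshoot. Malik and Huang (2024) show that the Euler curves have a subsequential limit as the step vanishes, provided all iterates have densities. Their theorem does not identify the long-time limit. For Lipschitz regularized $f$-divergences, Gu et al. (2024) derive a dissipation identity along smooth solutions of the continuous flow.

In finite dimensions, subgradient methods can fail on Lipschitz functions (Daniilidis and Drusvyatskiy, 2020). Bolte et al. (2020) show that their oscillations compensate under additional structure, which is similar in spirit to (4).

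Several of our tools are borrowed. Lemma 7 is a consequence of Dorronsoro (1985). Lemma 8 quantifies the differentiability of potentials inside transport rays (Evans and Gangbo, 1999). Lemma 9 is a simple case, with an error term, of the entropy comparison of Aishwarya and Li (2024). Deducing approximate invariance from sublinear entropy growth is a classical method for random walks (Kaimanovich and Vershik, 1983). We prove the forms that we use.

## 6. Conclusion

We have strengthened the uniqueness of the LGAN equilibrium to global convergence of explicit gradient updates, with no regularity assumption on the discriminator.

The theorem concerns optimal discriminators and samples that move freely, so it does not account for a parametrized generator. It does not cover singular targets or the full batch $\theta=1$. A singular target can be replaced by an arbitrarily close one with a density, for instance by dequantizing the data. Finally, $\eta_*$ comes from a compactness argument. It is not explicit, and it may depend strongly on the target and its dimension.

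## Appendix A. Proofs

In A.1 and A.4, the constants $c,C>0$ depend only on the objective. In A.2 they depend only on $n$. In A.3 they may depend on the objective, $n$ and $\delta$.

### A.1 Proof of Theorem 1 and Basic Estimates

**Proof [Theorem 1]** Let $W=W_1(P_g,P_t)\le3$. Convexity gives $J(f)\ge-\kappa(f)W+R(\kappa(f))$, and $J(0)=0$. So every $f$ with $J(f)\le0$ satisfies

$$\kappa(f)\le(2W/\rho)^{1/(\alpha-1)}\le\bar\kappa,\qquad -J(f)\le\kappa(f)W. \tag{5}$$

If $f>0$ on $B_2$, then $\phi'(f)\ge1$ and $\varphi'(f)\ge-1$ there. Lowering $f$ by a constant until it has a zero in $B_2$ therefore does not increase $J$. The case $f<0$ is symmetric. Existence now follows from the Arzelà–Ascoli theorem and the lower semicontinuity of $\kappa$.

If a minimizer is shifted in this way, $J$ stays constant. This forces $\phi'(f)=1$ $P_g$-a.e. and $\varphi'(f)=-1$ $P_t$-a.e. throughout the shift, so neither (a)–(c) nor (2) is affected. We may thus assume that every minimizer has a zero in $B_2$. Then, on $B_2$,

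$$|f|\le4\kappa,\qquad c\le\phi'(f)\le C,\qquad c\le-\varphi'(f)\le C. \tag{6}$$

Put $Q_g=\phi'(f)P_g$ and $Q_t=-\varphi'(f)P_t$. Compare $f$ with $f+th$ for Lipschitz $h$, use $\kappa(f+th)\le\kappa+t\kappa(h)$, and let $t\downarrow0$. This gives

$$\int h\,d(Q_t-Q_g)\le R'(\kappa)\kappa(h).$$

Hence $Q_g$ and $Q_t$ have equal mass, and $W_1(Q_g,Q_t)\le R'(\kappa)$. Let $\pi$ be an optimal coupling of them. Differentiating $J(tf)$ at $t=1$ gives

$$\kappa R'(\kappa)=\int(f(y)-f(x))\,d\pi\le\kappa\int\|y-x\|\,d\pi\le\kappa R'(\kappa).$$

Let $(X,Y)$ have law $\pi(dx,dy)/\phi'(f(x))$. Then $X\sim P_g$ and (b) holds. For $\kappa>0$, the display gives (a) and (c). For $\kappa=0$, we have $f=0$ and $W_1(Q_g,Q_t)=0$. So $X=Y$ and $P_g=P_t$, and (a) and (c) hold again. Conversely, $W=0$ implies $\kappa=0$ by (5). ■

By (b) and (6), the law of $Y$ is at most $CP_t$. Also, $X_{k+1}$ lies on $[X_k,Y_k]$ or within $\eta_k\kappa_k\le1$ of $Y_k$, so it stays in $B_2$.

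**Lemma 5** *Let $D=D(P_g)$, and let $W$ and $\kappa$ be as above. Then $D\le3\kappa$, and $W\to0$ uniformly as $D\to0$. If $\phi',\varphi'$ are locally Lipschitz and $\bar\alpha=\min\{\alpha,2\}$, then*

$$W\le CD^{(\bar\alpha-1)/\bar\alpha},\qquad D\le C\kappa^{\bar\alpha}.$$

**Proof** The first bound follows from (5). Let $u$ attain the dual formula for $W_1(P_g,P_t)$, with $u(0)=0$. Expanding the losses at $0$ in $D\ge-J(tu)$ gives $W\le D/t+\omega(t)$ for $0<t\le1$. Here $\omega$ depends only on the objective, and $\omega(0+)=0$. This proves the second claim.

With locally Lipschitz derivatives, $\omega(t)\le Ct^{\bar\alpha-1}$. For $0<D\le 1$, take $t=D^{1/\bar\alpha}$ to bound $W$. The other cases are immediate. Moreover, (6) gives $|\phi'(f)-1|+|\varphi'(f)+1|\le C\kappa$ on $B_2$. Therefore $W\le W_1(Q_g,Q_t)+C\kappa\le R'(\kappa)+C\kappa$, and $D\le\kappa W\le C\kappa^{\bar\alpha}$. ■

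Along (2), write

$$a_j=\phi'(f_j(X_j)),\qquad \ell_j=\|Y_j-X_j\|,\qquad q_{jk}=\kappa_k\ell_j-f_k(Y_j)+f_k(X_j)\ge0.$$

For a convex function $F$, let $\mathsf B_F(x',x)=F(x')-F(x)-F'(x)(x'-x)\ge0$. Put

$$\Gamma_{jk}=\mathbb E\,\mathsf B_\phi(f_k(X_k),f_j(X_j))+\int\mathsf B_\varphi(f_k,f_j)\,dP_t+\mathsf B_R(\kappa_k,\kappa_j).$$

**Lemma 6** *For all $j,k$,*

$$D_j-D_k=\Gamma_{jk}+\mathbb E[a_jq_{jk}]+\mathbb E[a_j(f_k(X_k)-f_k(X_j))], \tag{7}$$

$$|D_j-D_k|+\Gamma_{jk}+\mathbb Eq_{jk}\le C\,\mathbb E\|X_k-X_j\|. \tag{8}$$

**Proof** By definition, $D_j-D_k-\Gamma_{jk}$ equals

$$\mathbb E[a_j(f_k(X_k)-f_j(X_j))]+\int\varphi'(f_j)(f_k-f_j)\,dP_t+R'(\kappa_j)(\kappa_k-\kappa_j).$$

By Theorem 1(a)–(c) at time $j$, this is $\mathbb E[a_j(f_k(X_k)-f_k(Y_j)+\kappa_k\ell_j)]$, which proves (7). Thus $D_j-D_k\ge-C\,\mathbb E\|X_k-X_j\|$. Exchanging $j$ and $k$ bounds $|D_j-D_k|$, and (7) then bounds the two nonnegative terms. ■

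### A.2 Lemmas on Flatness and Entropy

Let $u$ be 1-Lipschitz, and let $u^r(x)$ be its average over $B(x,r)$. The field $\nabla u^r$ has norm at most $1$ and is $(n/r)$-Lipschitz. We measure flatness by

$$\beta_u(x,r)=\frac1r\max_{\|z\|\le r}\big|u(x+z)-u(x)-\nabla u^r(x)\cdot z\big|\le2.$$

Averaging over $z$ gives $|u-u^r|\le r\beta_u(\cdot,r)$.

Suppose $|u-A|\le\tau r$ on $B(x,r)$ for an affine function $A$. The divergence theorem gives $\|\nabla u^r(x)-\nabla A\|\le n\tau$, so $\beta_u(x,r)\le(n+2)\tau$. In particular,

$$\beta_u(x,r)\le2(n+2)\beta_u(y,2r)\qquad\text{if }\|x-y\|\le r. \tag{9}$$

**Lemma 7** *For every $s>0$,*

$$\sum_{m\ge0:\ 2^ms\le1}\ \int_{B_1}\beta_u(y,2^ms)^{n+2}\,dy\le C.$$

**Proof** Multiply $u-u(0)$ by a cutoff to obtain a compactly supported $v$ that agrees with it on $B_2$ and has $\|\nabla v\|_{L^2}\le C$.

For $y\in B_1$ and $r\le1$, the function $z\mapsto v(y+z)-v(y)-\nabla v^r(y)\cdot z$ is 2-Lipschitz on $B_r$. Its maximum modulus is $r\beta$, where $\beta=\beta_u(y,r)$. Its modulus is therefore at least $r\beta/2$ on a fraction $(\beta/8)^n$ of $B_r$, and its mean square is at least $cr^2\beta^{n+2}$.

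For fixed $z$, the same expression is a Fourier multiplier applied to $v$, with symbol

$$e^{iz\cdot\omega}-1-iz\cdot\omega\,\hat\chi(r\omega),$$

where $\chi$ is the uniform density on $B_1$. We have $|1-\hat\chi(\omega)|\le\|\omega\|$ and $|\hat\chi(\omega)|\le n/\|\omega\|$. So the symbol has modulus at most $C\min\{r^2\|\omega\|^2,1\}$. Plancherel's theorem gives

$$\int_{B_1}\beta_u(y,r)^{n+2}dy\le C\int\|\omega\|^2|\hat v(\omega)|^2\min\{r\|\omega\|,(r\|\omega\|)^{-1}\}^2\,d\omega.$$

The last factor has a bounded sum over $r=2^ms$. ■

The next lemma provides a bounded function that increases along a bounding line wherever $u$ is not flat.

**Lemma 8** *Let $r>0$, $0<\tau<1$ and $d=r/\tau$. There is a 2-Lipschitz function $H:\mathbb R^n\to[0,2r]$ with the following property. If $\|\xi\|=1$, $u(x+d\xi)=u(x)+d$ and $0<t\le d$, then*

$$H(x+t\xi)-H(x)\ge\tau^2t\,\mathbf 1\{\beta_u(x,r)>6(n+2)\tau\}.$$

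**Proof** The function $\Lambda(b)=b-\tau^2\min\{b,2d\}$ is increasing and 1-Lipschitz. Define

$$H(x)=\sup_{x'}\big[u(x)-u(x')-\Lambda(\|x-x'\|)\big].$$

Then $H$ is 2-Lipschitz and $0\le H\le2\tau^2d\le2r$. Moving a distant $x'$ straight towards $x$ until $\|x-x'\|=2d$ does not decrease the bracket, so the supremum is attained.

Let $x'$ attain it, and put $b=\|x-x'\|$. Using the same $x'$ at $x+t\xi$ gives

$$H(x+t\xi)-H(x)\ge t-\Lambda(b+t)+\Lambda(b)\ge0.$$

If $b\le d$, the middle expression equals $\tau^2t$. It remains to show that $b>d$ implies $\beta_u(x,r)\le6(n+2)\tau$.

Let $b>d$ and $w=(x-x')/b$. Since $H(x)\ge0$,

$$u(x-dw)\le u(x')+b-d\le u(x)-d+2\tau^2d.$$

Comparison with $u(x+d\xi)$ gives $\|\xi+w\|\ge2-2\tau^2$, so $\|\xi-w\|\le3\tau$. For a unit vector $e$,

$$\|de+z\|\le d+e\cdot z+\frac{\|z\|^2}{2d}. \tag{10}$$

Apply the Lipschitz bound from $x+d\xi$ and from $x-dw$. For $\|z\|\le r$, we get

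$$\xi\cdot z-\frac{\tau r}2\le u(x+z)-u(x)\le w\cdot z+2\tau r+\frac{\tau r}2\le\xi\cdot z+6\tau r.$$

Thus $u$ is within $6\tau r$ of an affine function on $B(x,r)$. ■

We write $\mathsf h$ for differential entropy, and $G$ for a standard Gaussian vector independent of all other variables.

**Lemma 9** *Let $(Z,V)$ take values in a bounded set on which $(v-v')\cdot(z-z')\ge-b$ for any two points. Then, for $\sigma>0$,*

$$\mathsf h(Z+V+\sigma G)\ge\mathsf h(Z+\sigma G)-\frac b{2\sigma^2}.$$

**Proof** Let $Z_t=Z+tV$ and $U_t=Z_t+\sigma G$, and let $\pi_t$ be the density of $U_t$. Differentiating the Gaussian convolution gives

$$\frac d{dt}\mathsf h(U_t)=-\mathbb E[V\cdot\nabla\log\pi_t(U_t)],\qquad \sigma^2\nabla\log\pi_t(U_t)=\mathbb E[Z_t\mid U_t]-U_t.$$

Let $(Z_t',V')$ be a conditionally independent copy of $(Z_t,V)$ given $U_t$. Since $\mathbb E[V\cdot G]=0$, we have for $t\ge 0$

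$$\sigma^2\frac d{dt}\mathsf h(U_t)=\mathbb E[V\cdot(Z_t-Z_t')]=\frac12\mathbb E[(V-V')\cdot(Z_t-Z_t')]\ge-\frac b2.$$

Integrate over $[0,1]$. ■

### A.3 Proof of Proposition 4

Suppose the proposition fails for some $\delta$. For each $K\ge2$, choose a run of (2) that meets its hypotheses and violates its conclusion. We suppress the dependence on $K$. Limits as $K\to\infty$ are taken along a fixed free ultrafilter, so that all bounded sequences converge.

By Lemma 5, $\kappa:=\lim\kappa_0\ge\delta/3$. During a run, samples move by at most $CK\eta_0\to0$, so (8) gives $\max_{j,k\le K}\Gamma_{jk}\to0$.

On a compact interval, $\mathsf B_\phi(x',x)$ is bounded away from zero whenever $|\phi'(x')-\phi'(x)|$ is. The same holds for $\mathsf B_R(x',x)$ and $|x'-x|$. Therefore

$$\max_{j,k\le K}\big(|\kappa_j-\kappa_k|+\mathbb E|a_j-a_k|\big)\to0. \tag{11}$$

Put

$$s=\eta_0\kappa_0,\quad s_k=\eta_k\kappa_k,\quad u_k=f_k/\kappa_k,\quad \xi_k=\nabla u_k(Y_k),\quad \beta_k=\beta_{u_k}.$$

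Then $X_{k+1}=X_k+\zeta_ks_k\xi_k$, $s\to0$, and $s_k/s\to1$ uniformly for $k<K$. We may assume $s/2\le s_k\le2s$. The functions $u_k$ are deterministic.

For variables $Z_k$ with $\mathbb E|Z_k|$ bounded uniformly in $k$ and $K$, define

$$\langle Z_k\rangle=\lim_K\frac1K\sum_k\mathbb EZ_k.$$

The sum is over those $k$ for which all time indices involved lie in $[0,K-1]$. This mean is linear, positive, and invariant under a fixed shift of $k$. Let $\lambda=\lim(D_0-D_K)/(Ks)$. By (8), telescoping, and the choice of the runs,

$$\langle(D_k-D_{k+l})/s\rangle=l\lambda,\qquad\lambda\le\tfrac14\theta\kappa R'(\kappa). \tag{12}$$

We will show that $\lambda\ge\frac13\theta\kappa R'(\kappa)$, which is a contradiction.

For an integer $N$, let $F_k^N$ be the event that $\ell_i>Ns$ for all $k-N\le i\le k$. These events decrease with $N$.

**Lemma 10** *For each fixed $m\ge1$, $\ \lim_{N\to\infty}\langle\beta_k(X_k,2^ms)\mathbf 1_{F_k^N}\rangle=0$.*

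**Proof** Put $r=2^ms$. Fix $\tau\in(0,1)$, $\sigma>0$, an integer $M$, and $N\ge\max\{M,2^m/\tau\}$.

Fix a starting time $j$. For $j\le i<j+M$, let $A_i$ be the event that $\ell_j,\dots,\ell_i$ all exceed $Ns$. It contains $F_i^N$. Define

$$V_i=\frac{s_i}s\xi_i\mathbf 1_{A_i},\qquad Z_j=0,\qquad Z_{i+1}=Z_i+\zeta_iV_i.$$

All the $Z_i$ have norm at most $2M$, and $X_i=X_j+sZ_i$ on $A_i$. Let $\mathcal H_i$ be the $\sigma$-field generated by $X_j,\mathbf 1_{A_j},\dots,\mathbf 1_{A_i}$.

*The update is nearly expanding.* Suppose $x$ and $x'$ start bounding lines of $u_i$ that are longer than $Ns$, with directions $\xi$ and $\xi'$. The Lipschitz bound from $x+Ns\xi$, together with (10), gives

$$u_i(x')-u_i(x)\ge\xi\cdot(x'-x)-\frac{\|x'-x\|^2}{2Ns}.$$

Adding the symmetric inequality gives $(\xi-\xi')\cdot(x-x')\ge-\|x-x'\|^2/(Ns)$. So, conditionally on $\mathcal H_i$, the pair $(Z_i,V_i)$ satisfies the hypothesis of Lemma 9 with $b=32M^2/N$.

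*The position reveals little about the batch.* Put

$$h_i=\mathsf h(Z_i+\sigma G\mid\mathcal H_i),\qquad h_i^+=\mathsf h(Z_{i+1}+\sigma G\mid\mathcal H_i).$$

Let $I_i$ be the conditional mutual information of $\zeta_i$ and $Z_{i+1}+\sigma G$ given $\mathcal H_i$. Independence of $\zeta_i$ and Lemma 9 give

$$h_i^+=I_i+(1-\theta)h_i+\theta\,\mathsf h(Z_i+V_i+\sigma G\mid\mathcal H_i)\ge I_i+h_i-\frac{16M^2}{N\sigma^2}.$$

The difference $h_i^+-h_{i+1}$ is at most the Shannon entropy of $\mathbf 1_{A_{i+1}}$ given $\mathcal H_i$. The sequence of indicators is monotone, so it has at most $M+1$ possible values. By the chain rule, these differences sum to at most $\log(M+1)$.

Also $h_j=\mathsf h(\sigma G)$, and Gaussians maximize entropy for a given second moment. Hence $h^+_{j+M-1}-h_j\le\frac n2\log(1+4M^2/\sigma^2)$. Summing over $i$ yields

$$\frac1M\sum_iI_i\le\iota:=\frac{\frac n2\log(1+4M^2/\sigma^2)+\log(M+1)}M+\frac{16M^2}{N\sigma^2}. \tag{13}$$

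*Flatness.* Let $\Delta_i$ be the total variation distance between the conditional laws of $Z_i+\sigma G$ and $Z_i+V_i+\sigma G$ given $\mathcal H_i$. Pinsker's inequality, applied to each law and their mixture, gives $I_i\ge2\theta(1-\theta)\,\mathbb E\Delta_i^2$.

Let $H_i$ be the function of Lemma 8 for $u_i$. Test the two laws against $z\mapsto\mathbf 1_{A_i}H_i(X_j+sz)/s$. This function is 2-Lipschitz, has values in $[0,2^{m+1}]$, and is determined by $\mathcal H_i$. Removing the two Gaussians costs at most $4\sigma\sqrt n$. Thus

$$\frac{\tau^2}2\,\mathbb P\big(A_i\cap\{\beta_i(X_i,r)>6(n+2)\tau\}\big)\le\frac1s\mathbb E\big[(H_i(X_i+s_i\xi_i)-H_i(X_i))\mathbf 1_{A_i}\big]\le2^{m+1}\mathbb E\Delta_i+4\sigma\sqrt n.$$

Average over $i$ using (13), and then over $j$:

$$\frac{\tau^2}2\big\langle\mathbf 1_{F_k^N}\mathbf 1\{\beta_k(X_k,r)>6(n+2)\tau\}\big\rangle\le2^{m+1}\sqrt{\frac\iota{2\theta(1-\theta)}}+4\sigma\sqrt n.$$

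Let $N\to\infty$, then $M\to\infty$, then $\sigma\to0$. The right side tends to zero. Since $\beta_k\le2$ and $\tau$ is arbitrary, the lemma follows. ■

**Lemma 11** *As $m\to\infty$, both $b_m:=\langle\int\beta_k(y,2^ms)\,dP_t(y)\rangle$ and $\langle\beta_k(X_k,2^ms)\rangle$ tend to zero.*

**Proof** Since $s\to0$, Lemma 7 shows that the numbers $\langle\int_{B_1}\beta_k(y,2^ms)^{n+2}dy\rangle$ are summable in $m$. By Hölder's inequality, $\langle\int_{B_1}\beta_k(y,2^ms)\,dy\rangle\to0$. Truncating the density of $P_t$ and using $\beta_k\le2$ gives $b_m\to0$.

Fix $N_0$, and let $2^m\ge3N_0$. Outside $F_k^{N_0}$, some $i\in[k-N_0,k]$ satisfies $\|X_k-Y_i\|\le3N_0s$. Each $Y_i$ has law at most $CP_t$. So (9) gives, for $N\ge N_0$,

$$\langle\beta_k(X_k,2^ms)\rangle\le C(N_0+1)b_{m+1}+2\big(\langle\mathbf 1_{F_k^{N_0}}\rangle-\langle\mathbf 1_{F_k^N}\rangle\big)+\langle\beta_k(X_k,2^ms)\mathbf 1_{F_k^N}\rangle.$$

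Let $N\to\infty$, then $m\to\infty$, then $N_0\to\infty$. The last term vanishes by Lemma 10. The middle term vanishes because the monotone sequence $\langle\mathbf 1_{F_k^N}\rangle$ converges. ■

Now fix $\tau\in(0,1/4)$. By Lemma 11, we can choose $m$ so large that, with $r=2^ms$ and $L=\lfloor\tau2^m\rfloor$,

$$b_m+\langle\beta_k(X_k,r)\rangle\le\tau^3,\qquad L\ge1/\tau. \tag{14}$$

Write $\beta_k(x)=\beta_k(x,r)$ and $p_k=\nabla u_k^r$. The constants below do not depend on $\tau$ or $m$.

**Lemma 12** *Let*

$$e_k=\sup_\Phi\big|\mathbb E[a_k\,\Phi(X_k)\cdot(\xi_k-p_k(X_k))]\big|,$$

*where $\Phi$ ranges over $(n/r)$-Lipschitz vector fields of norm at most $1$. Then $\langle e_k\rangle\le C\tau$.*

**Proof** Put $T(x)=\Phi(x)\cdot(\xi_k-p_k(x))$. If $\ell_k<\tau r$, then $|T(X_k)-T(Y_k)|\le C\tau$.

If $\ell_k\ge\tau r$, apply the definition of $\beta_k$ at either endpoint $x\in\{X_k,Y_k\}$, with a displacement of length $\tau r$ along the bounding line. This gives $1-p_k(x)\cdot\xi_k\le\beta_k(x)/\tau$, and hence

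$$\|\xi_k-p_k(x)\|\le\sqrt{2\beta_k(x)/\tau}\le\tau+\beta_k(x)/\tau^2.$$

In both cases,

$$|T(X_k)-T(Y_k)|\le C\tau+(\beta_k(X_k)+\beta_k(Y_k))/\tau^2.$$

The right side does not depend on $\Phi$, and its mean is at most $C\tau$ by (14).

It remains to bound $\mathbb E[a_kT(Y_k)]$. Since $\xi_k=\nabla u_k(Y_k)$, Theorem 1(b) gives

$$\mathbb E[a_kT(Y_k)]=\int\Phi\cdot\nabla(u_k-u_k^r)\,w_k\,dy,\qquad w_k=-\varphi'(f_k)\frac{dP_t}{dy}.$$

Approximate $dP_t/dy$ in $L^1$ by a smooth function supported in $B_1$. Approximate $\varphi'$ uniformly on $[-4\bar\kappa,4\bar\kappa]$ by a smooth function. This gives $\tilde w_k$ supported in $B_1$, with $\|w_k-\tilde w_k\|_{L^1}\le\tau$ and a Lipschitz constant bounded independently of $k$ and $K$.

Replacing $w_k$ by $\tilde w_k$ costs at most $2\tau$. Integration by parts and $|u_k-u_k^r|\le r\beta_k$ bound the resulting integral in absolute value by

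$$C\int\beta_k|\tilde w_k|\,dy+2r\|\nabla\tilde w_k\|_{L^1}\le C\int\beta_k\,dP_t+C\tau+o(1).$$

Here $o(1)$ is uniform in $k$ and $\Phi$, because $r\to0$ as $K\to\infty$. Now apply (14). ■

**Proof [Proposition 4]** Consider times $j\le k\le j+L$. Over this window, a sample moves by at most $2Ls\le2\tau r$. Put $g_l=p_{j+l}(X_j)$ for $0\le l\le L$. Evaluating $p_{j+l}$ at any other position of the sample in the window changes it by at most $C\tau$. All means below are taken over $j$.

*Step 1: progress in terms of slopes.* Let $k=j+l$. Flatness at $X_k$ gives

$$u_k(X_k)-u_k(X_j)\ge g_l\cdot(X_k-X_j)-C\tau Ls-r\beta_k(X_k).$$

Since $r\le2Ls/\tau$, the last term divided by $s$ has mean at most $2\tau^2L$.

Both $a_j$ and $g_l$ are functions of $X_j$. Independence of the batches therefore gives

$$\mathbb E[a_j\,g_l\cdot(X_k-X_j)]=\theta\sum_{i<l}s_{j+i}\,\mathbb E[a_j\,g_l\cdot\xi_{j+i}].$$

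Use (11) to replace $a_j$ by $a_{j+i}$, move the evaluation point to $X_{j+i}$, and take $\Phi=p_k$ in Lemma 12. This gives

$$\big|\mathbb E[a_j\,g_l\cdot(\xi_{j+i}-g_i)]\big|\le e_{j+i}+C\tau+o(1).$$

Drop the two nonnegative terms in (7), divide by $s$, and take means. By (12),

$$l\lambda\ge\theta\kappa\Big\langle a_j\,g_l\cdot\sum_{i<l}g_i\Big\rangle-C\tau L.$$

Sum over $1\le l\le L$, apply (4), and divide by $L(L+1)/2$. With $\bar g=\frac1{L+1}\sum_{i=0}^Lg_i$ and $1/L\le\tau$, we obtain

$$\lambda\ge\theta\kappa\langle a_j\|\bar g\|^2\rangle-C\tau. \tag{15}$$

*Step 2: distant samples see a steady slope.* On $\{\ell_j\ge r\}$, put $x^*=X_j+\frac r2\xi_j$. For $k=j+l$, the Lipschitz bound from $Y_j$ gives

$$u_k(x^*)-u_k(X_j)\ge r/2-q_{jk}/\kappa_k.$$

Both $x^*$ and $X_j$ lie in $B(X_k,r)$. Flatness at $X_k$ therefore implies

$$1-g_l\cdot\xi_j\le\frac{2q_{jk}}{\kappa_kr}+4\beta_k(X_k)+C\tau.$$

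By (8), $\mathbb Eq_{jk}\le C\tau r$, so the right side has mean at most $C\tau$. Average over $l$ and use $\|\bar g\|^2\ge2\bar g\cdot\xi_j-1$ to get

$$\langle a_j\|\bar g\|^2\rangle\ge\langle a_j\mathbf 1\{\ell_j\ge r\}\rangle-C\tau.$$

Finally, Theorem 1(c) and $\ell_j\le3$ give $R'(\kappa_j)\le3\,\mathbb E[a_j\mathbf 1\{\ell_j\ge r\}]+Cr$. Since $r\to0$, (15) yields

$$\lambda\ge\tfrac13\theta\kappa R'(\kappa)-C\tau.$$

Letting $\tau\to0$ contradicts (12), because $\kappa>0$. ■

### A.4 Proofs of Theorem 2 and Proposition 3

**Proof [Theorem 2]** By Lemma 5, choose $\delta$ such that $D\le3\delta$ implies $W_1\le\epsilon$. Let $K$ be given by Proposition 4. Choose $\eta_*$ so small that, under (3), every block of $K$ steps meets the learning rate conditions of that proposition. By (8), we can also ensure that $D$ varies by at most $\delta$ within a block.

Put $d_i=D_{iK}$ and $T_i=t_{(i+1)K}-t_{iK}\le2K\eta_{iK}$. Proposition 4 gives

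$$d_i\ge\delta\quad\Longrightarrow\quad d_{i+1}\le d_i-c\,\theta\,\kappa_{iK}^{\alpha+1}T_i. \tag{16}$$

If $d_i<\delta$, then $d_{i+1}\le2\delta$. So once some $d_i$ is below $\delta$, all later ones are at most $2\delta$, and $D_k\le3\delta$ for all $k\ge iK$.

(b) Since $\kappa_{iK}\ge d_i/3$ and $\sum_iT_i=\infty$, (16) forces some $d_i$ below $\delta$.

(a) For every $\epsilon$, a tail of the schedule satisfies (3). Apply (b) to that tail.

(c) Let $iK\le k<(i+1)K$. We may suppose $D_k>3\delta$. Then $d_0,\dots,d_i\ge\delta$ and $d_{i+1}\ge D_k/2$. Put $\mu=(\alpha+1-\bar\alpha)/\bar\alpha$. For $l\le i$, Lemma 5 and (16) give

$$d_{l+1}\le d_l-c\,\theta T_l\,d_l^{1+\mu}.$$

By convexity of $x\mapsto x^{-\mu}$, this implies $d_{l+1}^{-\mu}\ge d_l^{-\mu}+c\mu\theta T_l$. Summing gives $D_k\le C(\theta t_k)^{-1/\mu}$. Lemma 5 completes the proof, because $(\bar\alpha-1)/(\bar\alpha\mu)=\gamma$. ■

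**Proof [Proposition 3]** Take $\|z\|=2$ and $P_g^0=(1-w)P_t+w\delta_z$, with $0<w<1$ to be chosen. Then $W_1(P_g^0,P_t)\le3w$, so $0<D_0\le Cw^{\alpha/(\alpha-1)}$ by (5) and Lemma 5.

Apply the preceding block argument with $\delta=D_0$. For small constant learning rates, it gives $D_k\le3D_0$ for all $k$. Lemma 5 and (5) then give $\kappa_k\le Cw^{1/(\alpha-1)}$.

While $\theta t_k\le T$, a sample that starts at $z$ moves an expected distance of at most $CTw^{1/(\alpha-1)}$. This is at most $1/2$ for $w=cT^{-(\alpha-1)}$ with $c$ small. Hence

$$W_1(P_g^k,P_t)\ge\mathbb E\,\mathrm{dist}(X_k,B_1)\ge w/2.\qquad ■$$

## References

G. Aishwarya and D. Li. The Kneser–Poulsen phenomena for entropy. arXiv preprint, 2024.

M. Arjovsky, S. Chintala, and L. Bottou. Wasserstein generative adversarial networks. *ICML*, 2017.

J. Birrell, P. Dupuis, M. A. Katsoulakis, Y. Pantazis, and L. Rey-Bellet. $(f,\Gamma)$-divergences: Interpolating between $f$-divergences and integral probability metrics. *JMLR*, 2022.

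J. Bolte, E. Pauwels, and R. Ríos-Zertuche. Long term dynamics of the subgradient method for Lipschitz path differentiable functions. arXiv:2006.00098, 2020.

A. Daniilidis and D. Drusvyatskiy. Pathological subgradient dynamics. *SIAM Journal on Optimization*, 2020.

J. R. Dorronsoro. A characterization of potential spaces. *Proceedings of the AMS*, 1985.

P. Dupuis and Y. Mao. Formulation and properties of a divergence used to compare probability measures without absolute continuity. *ESAIM: COCV*, 2022.

L. C. Evans and W. Gangbo. Differential equations methods for the Monge–Kantorovich mass transfer problem. *Memoirs of the AMS*, 1999.

F. Farnia and D. Tse. A convex duality framework for GANs. *NeurIPS*, 2018.

I. Goodfellow et al. Generative adversarial nets. *NeurIPS*, 2014.

H. Gu, P. Birmpa, Y. Pantazis, L. Rey-Bellet, and M. A. Katsoulakis. Lipschitz-regularized gradient flows and generative particle algorithms for high-dimensional scarce data. *SIAM Journal on Mathematics of Data Science*, 2024. arXiv:2210.17230.

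V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: Boundary and entropy. *Annals of Probability*, 1983.

Z. Malik and Y.-J. Huang. A differential equation approach for Wasserstein GANs and beyond. arXiv:2405.16351, 2024.

T. Milne, É. Bilocq, and A. Nachman. Trust the critics: Generatorless and multipurpose WGANs with initial convergence guarantees. arXiv:2111.15099, 2021.

T. Milne, É. Bilocq, and A. Nachman. A new method for determining Wasserstein 1 optimal transport maps from Kantorovich potentials, with deep learning applications. arXiv:2211.00820, 2022.

A. Nitanda and T. Suzuki. Gradient layer: Enhancing the convergence of adversarial training for generative models. *AISTATS*, 2018.

D. Terjék. Moreau–Yosida $f$-divergences. *ICML*, 2021.

C. Villani. *Optimal Transport: Old and New*. Springer, 2008.

Z. Zhou, J. Liang, Y. Song, L. Yu, H. Wang, W. Zhang, Y. Yu, and Z. Zhang. Lipschitz generative adversarial nets. *ICML*, 2019.

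Z. Zhou, J. Liang, Y. Yu, and Z. Zhang (ZLYZ). Understanding the effectiveness of Lipschitz regularization in the discriminator of generative adversarial nets. Manuscript.
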